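# A Sharp Asymptotic Threshold for Sound Statistical Model Checking with Loose Reward Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound statistical model checking of expected rewards relies on an upper bound $b$ on the reward of a run, and bounds read off a model's syntax are usually loose. We determine what this looseness costs any method whose only prior knowledge is $b$. We fix the confidence level, consider rewards with variance $\sigma^2>0$ and exponential tails, and let the precision $\varepsilon$ tend to $0$ while $b\varepsilon/\sigma^2$ converges. We prove a lower bound on the expected number of runs, in the worst case over a shrinking neighbourhood of the model, and construct a sound method that attains it, leading constant included. At 95% confidence, a sound method can match the unsound normal approximation exactly when $\lim b\varepsilon/\sigma^2$ is at most a threshold $\approx1.56$. For $k$ runs, the corresponding threshold on $b/(\sigma\sqrt k)$ is $\approx0.80$. For probabilities, we characterise the stopping boundaries of fixed shape that are sound at all confidence levels. This proves the conjectured soundness of Chen's rule.

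## 1 Introduction

Statistical model checking (SMC) estimates a probability or an expected reward from random runs of a model. It is *sound* if its confidence intervals miss the true value with probability at most the advertised $\delta$. Budde et al. [1] showed that many tools fail this requirement, often because they use the normal approximation. For rewards in $[0,b]$, they recommend the Dvoretzky–Kiefer–Wolfowitz inequality (DKW) when the number $k$ of runs is given, and Hoeffding's inequality when the precision $\varepsilon$ is given.

Their bound $b$ comes from the model's syntax and can far exceed the standard deviation $\sigma$ of the reward. In their experiments, the sound intervals are much wider than the normal ones. We ask how much of this gap is unavoidable.

**Our contribution** for **expected rewards** is an asymptotically exact answer (Sec. 4). We measure looseness by $b\varepsilon/\sigma^2$ or $b/(\sigma\sqrt k)$. When this quantity converges and the rewards have exponential tails, the optimal local worst-case cost is the value of an explicit linear program (Theorem 2). That value equals the cost of the normal approximation up to a threshold, and departs from it quadratically just above (Theorem 3). We also give a closed-form interval that is sound for every $k$. At 95% confidence, it attains the normal width on most of the range where this is possible.

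For **probabilities**, Budde et al. note that Chen's sequential rule [5], a default in two of the tools they survey, has no soundness proof. We find the lowest stopping boundary of fixed shape that is sound for all $\delta$ and show that Chen's never lies below it (Sec. 3).

**Our focus** is on absolute error at a fixed confidence level. The lower bound for rewards does not cover methods that also exploit bounds on the number of states and on the transition probabilities. The method that attains it is a theoretical construction, and we report no experiments.

**Related work.** Dagum et al. [7] obtained the optimal number of samples up to constant factors, in a relative-error formulation. In our notation it is of order $(\sigma^2/\varepsilon^2+b/\varepsilon)\ln(1/\delta)$. Bounds with unspecified factors cannot show that the second term may cost nothing.

For fixed $b$ and $k\to\infty$, several sound intervals attain the normal width [2,10,13], including Gaffke's [8,12,15]. This is the case of looseness $0$. We show that Gaffke's interval is strictly suboptimal at every positive looseness up to our threshold.

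For error exponents as $\delta\to0$, a regime in which the range bound is inactive can be read off the dual formula of Honda and Takemura [9]. We know of no earlier exact result at fixed confidence and positive looseness. Our lower bound combines the hidden mass of Bahadur and Savage [3] with the Bayesian argument for sequential estimation of a normal mean [14,16]. Our constructions spend the error budget on selected outcomes first, an idea due to Buehler [4].

## 2 Background

We write $Z$ for a standard normal variable, $\Phi$ for its cdf, and $z=\Phi^{-1}(1-\delta/2)$ for $\delta\in(0,1)$.

**Statistical methods.** A method knows $b$ and $\delta$ and may use internal randomness. It draws an almost surely finite number $K$ of independent samples and returns a closed interval $I$.

- In the **sequential** setting, it is given $\varepsilon$, chooses $K$ adaptively, and returns an interval of half-width $\varepsilon$.
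- In the **fixed** setting, $K=k$ is given and the half-width is free.

A method is **sound** if, for all its inputs and every distribution on $[0,b]$, the interval misses the mean with probability at most $\delta$. The normal approximation uses about $z^2\sigma^2/\varepsilon^2$ runs in the first setting and half-width about $z\sigma/\sqrt k$ in the second.

**Tools.** We use three standard facts.

- *Ville's inequality:* a non-negative supermartingale starting at $1$ ever reaches $t$ with probability at most $1/t$.
- *Wald's second identity:* a sum of i.i.d. centred variables of variance $v$, stopped at a time $K$ with $\mathbb EK<\infty$, has second moment $v\,\mathbb EK$.
- *Berry–Esseen:* the cdf of a standardised sum of $n$ i.i.d. centred variables $\xi_i$ is uniformly within $\mathbb E|\xi_1|^3/((\mathbb E\xi_1^2)^{3/2}\sqrt n)$ of $\Phi$.

## 3 Limits for Probabilities

Fix $0<\varepsilon<\frac12$, and let $\hat X_k$ be the mean of the first $k$ samples. A *boundary* is a continuous function $B\colon[0,1]\to(0,\infty)$. Its rule stops at the first $k$ with
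$$k\ge\ln(2/\delta)\,B(\hat X_k)$$
and returns $\hat X_k\pm\varepsilon$. The Okamoto bound is the constant boundary $1/(2\varepsilon^2)$. Chen's rule has
$$B_{\rm Chen}(p)=\frac2{\varepsilon^2}\Bigl(\tfrac14-\bigl(|p-\tfrac12|-\tfrac23\varepsilon\bigr)^2\Bigr).$$
Let $\mathrm{kl}(p,r)=p\ln\frac pr+(1-p)\ln\frac{1-p}{1-r}$, with value $\infty$ for $r\notin(0,1)$, and put
$$J(p)=\min\{\mathrm{kl}(p,p-\varepsilon),\ \mathrm{kl}(p,p+\varepsilon)\}.$$

**Theorem 1.** *The rule of a boundary $B$ is sound on Bernoulli samples for every $\delta\in(0,1)$ if and only if $B\ge1/J$. In that case it is sound on all distributions on $[0,1]$.*

*Proof (sketch, full proof in App. A.1).* The function $p\mapsto\mathrm{kl}(p,p-\varepsilon)$ is convex. As a result, one likelihood ratio is large at every stop that overestimates the mean, and Ville's inequality applies. Necessity follows by a change of measure.

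**Corollary 1.** *Chen's rule is sound for all $0<\varepsilon<\frac12$ and $0<\delta<1$.*

The boundaries $1/J$ and $B_{\rm Chen}$ appear as Rules A and B in [6]. There, coverage is secured by a union bound over stages or by numerically tuning the confidence parameter. Theorem 1 shows that neither is needed. It does not exclude earlier stopping by a rule tuned to a single $\delta$.

**Example 1.** Let $\varepsilon=0.01$ and $\delta=0.05$. If no run succeeds, Chen's rule stops after 489 runs and the rule of $1/J$ after 368. The precomputed Clopper–Pearson method of [1] always takes 9701. Near $p=\frac12$ it remains cheaper, since both rules then take about 18 400.

## 4 Limits for Expected Rewards

### 4.1 Loose Bounds

We treat both settings at once by measuring lengths in a *unit* $u$. It is $u=\varepsilon$ in the sequential setting and $u=\sigma/\sqrt k$ in the fixed setting. All limits are for $u\to0$ with $\delta$ fixed.

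**Definition 1.** An *instance* consists of:

- a random variable $X\ge0$ on runs, with mean $\mu$, variance $\sigma^2>0$, and $\mathbb Ee^{\theta_0X}<\infty$ for some $\theta_0>0$;
- for each $u$, a bound $b$ and a sampled reward $X_u$ with $0\le X_u\le\min\{X,b\}$.

We require that $\mathbb P(X_u\ne X)=O(u^j)$ for every $j$, and that $bu/\sigma^2\to\rho\in[0,\infty)$. We call $\rho$ the *looseness*.

The simplest case is a bounded $X=X_u$ with an overestimated $b$. A second case mirrors the experiments of [1]. Take a finite discrete-time Markov chain (DTMC) that reaches its goal almost surely, and let $X$ be its reachability reward. Let $X_u$ be that reward cut off after $c$ steps, with $c$ proportional to $1/u$. The bound of [1] is then $b=(c+1)\bar r_{\max}$, where $\bar r_{\max}$ bounds the state rewards.

To guard against methods tuned to one particular answer, we measure cost on a shrinking neighbourhood. Let $\mathbb P_\theta$ have density proportional to $e^{\theta X}$ with respect to $\mathbb P$.

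**Definition 2.** The *cost* of a method on an instance is
$$\sup_{|\theta|\le u^{3/4}}\frac{\varepsilon^2}{\sigma^2}\,\mathbb E_\theta K\quad\text{(sequential)},\qquad\sup_{|\theta|\le u^{3/4}}\frac{\sqrt k}{2\sigma}\,\mathbb E_\theta|I|\quad\text{(fixed)}.$$

In the DTMC case, $\mathbb P_\theta$ is again a DTMC with the same graph and rewards. Each transition from a non-goal state into a state $s'$ is reweighted by $\mathbb E_{s'}e^{\theta X}$, so the probabilities change by factors $1+o(1)$. The normal approximation corresponds to the costs $z^2$ and $z$.

### 4.2 The Optimal Cost

Suppose a method takes $x\sigma^2/u^2$ runs, shifts their mean by $au$, and uses half-width $wu$. A hidden branch with probability $qu^2/\sigma^2$ and reward $b$ raises the true mean by about $\rho qu$. It stays unseen with probability about $e^{-qx}$. This motivates the following definition. Let
$$m(x,w,t)=1-\Phi(\sqrt x(t+w))+\Phi(\sqrt x(t-w)),$$
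which for $x>0$ equals $\mathbb P(|Z/\sqrt x+t|>w)$.

**Definition 3.** A *design* is a random triple $(x,w,a)\in[0,\infty)^2\times\mathbb R$. It is *feasible* for $(\rho,\delta)$ if
$$\mathbb E\bigl[e^{-qx}\,m(x,w,a-\rho q)\bigr]\le\delta\qquad\text{for all }q\ge0.\tag{1}$$
In the sequential setting, we require $w=1$, and the design's cost is $\mathbb Ex$. In the fixed setting, we require $x=1$, and its cost is $\mathbb Ew$. We write $g(\rho,\delta)$ for the infimum of the costs of feasible designs.

This is a linear program in the law of the triple.

**Theorem 2.** *Fix $\delta$ and either setting.*

1. *For every sound method and every instance of looseness $\rho$, the limit inferior of the cost is at least $g(\rho,\delta)$.*
2. *There is one sound method whose cost converges to $g(\rho,\delta)$ on every instance. It is given neither $\sigma$ nor $\rho$.*

*Proof (sketch, full proof in Apps. A.3 and A.4).* For (1), we put a wide prior on $\theta$. The posterior is asymptotically normal whatever the stopping rule, so any sound method induces a feasible design. For (2), we estimate $\sigma$ and follow a near-optimal design. If an unusually large reward appears, we switch to a method whose error probability is negligible.

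**Remark 1.** The lower bound still holds if the method sees entire runs. It uses soundness only on the $\mathbb P_\theta$ with one rare branch added, and a branch reward of $b-O(1)$ suffices. For a DTMC whose initial state is never revisited, that branch is one extra absorbing state with reward $\bar r_{\max}$.

For $\rho>0$, the methods of [1] are far from this optimum. Hoeffding's inequality takes $b^2\ln(2/\delta)/(2\varepsilon^2)=\Theta(\varepsilon^{-4})$ runs, the square of the optimal order. The DKW interval is at least half as wide as Hoeffding's [1, Prop. 1], so its width does not tend to $0$.

### 4.3 The Threshold

Let $f(t)=\Phi(t-z)+\Phi(-t-z)$. This is the probability that the normal interval misses a value displaced by $t$ standard errors. Define
$$\beta^*=\min_{t>0}\frac{t}{\ln(f(t)/\delta)}.$$
The ratio is positive and continuous, and it tends to $\infty$ at both ends of $(0,\infty)$. So the minimum exists and is positive. Put
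$$(v^*,\rho^*)=(z^2,\,z\beta^*)\quad\text{(sequential)},\qquad(v^*,\rho^*)=(z,\,\beta^*)\quad\text{(fixed)}.$$

**Theorem 3.** *We have $g(\rho,\delta)=v^*$ for $\rho\le\rho^*$, and $g(\rho,\delta)>v^*$ for $\rho>\rho^*$. For $\rho^*\le\rho\le\rho^*+1$,*
$$g(\rho,\delta)-v^*=\Theta\bigl((\rho-\rho^*)^2\bigr),$$
*with constants depending only on $\delta$.*

*Proof (sketch, full proof in App. A.2).* The constraint at $q=0$ forces a cost of at least $v^*$, and only the normal interval achieves it. That interval satisfies the remaining constraints exactly when $\rho\le\rho^*$.

**Corollary 2.** *A sound method can asymptotically match the cost of the normal approximation on an instance if and only if $\rho\le\rho^*$.*

**Example 2.** For $\delta=0.05$, numerical evaluation gives $\beta^*\approx0.80$ and $z\beta^*\approx1.56$. The normal half-widths reported in [1] for $k=1000$ give $b/(\sigma\sqrt k)\approx0.3$ for *csma*(2,6), $1.0$ for *leader_sync*(3,2), and $2.6$ for *coupon*(5,2,5). These benchmarks thus lie on both sides of the threshold.

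### 4.4 A Closed-Form Interval

Let $(D_0,\dots,D_k)$ be uniform on the simplex. For samples in $[0,\tau]$, Gaffke's upper bound at error $\alpha$ is the $(1-\alpha)$-quantile of $D_0\tau+\sum_{i\ge1}D_iX_i$ given the samples. His lower bound is the $\alpha$-quantile of $\sum_{i\ge1}D_iX_i$. Each errs with probability at most $\alpha$ [8,15]. Gaffke's interval uses $\tau=b$ and $\alpha=\delta/2$.

**Proposition 1.** *On an instance of looseness $\rho$ in the fixed setting, Gaffke's interval has half-width $\bigl(\frac{z+z_\rho}2+o_{\mathbb P}(1)\bigr)\sigma/\sqrt k$. Here $z_\rho$ is the $(1-\delta/2)$-quantile of $Z+\rho E$, with $E$ an independent standard exponential variable.*

Since $z_\rho>z$ for $\rho>0$, this interval is suboptimal throughout $(0,\beta^*]$. At $\delta=0.05$ and $\rho=\beta^*$, we have $z_\rho\approx3.57$, so it is about 41% wider than necessary. The next interval uses a guess $\tau$ for the largest reward and remains sound when the guess is wrong.

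**Proposition 2.** *Fix $\tau\in(0,b]$ before sampling. For $\alpha\in(0,1)$, let $L_\alpha$ and $U_\alpha$ be one-sided bounds that each err with probability at most $\alpha$ on distributions on $[0,\tau]$. Return $[0,b]$ if some sample exceeds $\tau$, and otherwise*
$$\Bigl[\,L_{\delta/2},\ \sup_{0\le q\le\ln(1/\delta)}\bigl(U_{\delta(e^q-1/2)}+qb/k\bigr)\Bigr].$$
*This method is sound for every $k$. With Gaffke's bounds and $\tau=\min\{b,k^{1/4}\}$, its half-width is $(z+o_{\mathbb P}(1))\sigma/\sqrt k$ on every instance with*
$$\rho\le\beta^\circ:=\inf_{t>0}\frac{t}{\ln\bigl(\Phi(t-z)/\delta+\frac12\bigr)}.$$

Both propositions are proved in App. A.5. For $\delta=0.05$, we get $\beta^\circ\approx0.74$, against the limit $\beta^*\approx0.80$.

## 5 Conclusion

In the limit we study, a loose reward bound costs nothing to first order until it crosses an explicit threshold. Beyond it, every sound method that knows only this bound pays more than the normal approximation, and a linear program gives the amount. For probabilities, Chen's rule is sound, and $1/J$ is the lowest boundary that is sound at all confidence levels. It remains open how closely the optimal cost can be approached at practical sample sizes.

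## References

1. Budde, C.E., Hartmanns, A., Meggendorfer, T., Weininger, M., Wienhöft, P.: Sound statistical model checking for probabilities and expected rewards. TACAS (2025). arXiv:2411.00559
2. Austern, M., Mackey, L.: Efficient concentration with Gaussian approximation. arXiv:2208.09922
3. Bahadur, R.R., Savage, L.J.: The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Stat. 27 (1956)
4. Buehler, R.J.: Confidence intervals for the product of two binomial parameters. J. Am. Stat. Assoc. 52 (1957)
5. Chen, J.: Properties of a new adaptive sampling method with applications to scalable learning. Web Intell. 13 (2015)
6. Chen, Z., Chen, X.: Exact methods for multistage estimation of a binomial proportion. arXiv:1302.3447
7. Dagum, P., Karp, R., Luby, M., Ross, S.: An optimal algorithm for Monte Carlo estimation. SIAM J. Comput. 29 (2000)
8. Gaffke, N.: Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. Math. Methods Stat. 14 (2005)
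9. Honda, J., Takemura, A.: An asymptotically optimal bandit algorithm for bounded support models. COLT (2010)
10. Martinez-Taboada, D., Ramdas, A.: Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694
11. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18 (1990)
12. Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I.: A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661
13. Romano, J.P., Wolf, M.: Finite sample nonparametric inference and large sample efficiency. Ann. Stat. 28 (2000)
14. Stein, C., Wald, A.: Sequential confidence intervals for the mean of a normal distribution with known variance. Ann. Math. Stat. 18 (1947)
15. Vlassis, N., Thomas, P.S.: An exact distribution-free test for means of nonnegative random variables. Preprint (2026)
16. Wolfowitz, J.: Minimax estimates of the mean of a normal distribution with known variance. Ann. Math. Stat. 21 (1950)

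## A Proofs

### A.1 Theorem 1 and Corollary 1

*Sufficiency.* Let the samples lie in $[0,1]$ and have mean $\mu$. We bound the probability of $\hat X_K>\mu+\varepsilon$. It is zero unless $0<\mu<1-\varepsilon$. In that case, define the affine function
$$\ell(p)=p\ln\frac{\mu+\varepsilon}{\mu}+(1-p)\ln\frac{1-\mu-\varepsilon}{1-\mu}.$$
By convexity, $\mathbb Ee^{\ell(X_1)}\le\mu e^{\ell(1)}+(1-\mu)e^{\ell(0)}=1$. So $e^{k\ell(\hat X_k)}$ is a non-negative supermartingale.

The function $\varphi(p)=\mathrm{kl}(p,p-\varepsilon)$ is convex on $[\mu+\varepsilon,1]$, because $\mathrm{kl}$ is jointly convex. At the endpoints,
$$\varphi(\mu+\varepsilon)=\ell(\mu+\varepsilon),\qquad\varphi(1)=\ln\frac1{1-\varepsilon}\le\ln\frac{\mu+\varepsilon}\mu=\ell(1),$$
where the inequality is equivalent to $\mu+\varepsilon\le1$. Hence $\ell\ge\varphi\ge J$ on the whole interval.

If $\hat X_K>\mu+\varepsilon$, it follows that
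$$K\ell(\hat X_K)\ge\ln(2/\delta)\,B(\hat X_K)J(\hat X_K)\ge\ln(2/\delta).$$
By Ville's inequality, this has probability at most $\delta/2$. Since $J(1-p)=J(p)$, the same argument applied to $1-X_i$ bounds the other error.

*Necessity.* Suppose $B(p)J(p)<1$. By continuity, there is $r\in(0,1)$ with $|r-p|>\varepsilon$ and $B(p)\,\mathrm{kl}(p,r)<\kappa$ for some $\kappa<1$. Let $\Lambda=\ln(2/\delta)\to\infty$, and note that $K\ge\Lambda\min B\to\infty$.

Under Bernoulli$(p)$, the strong law gives $\hat X_K\to p$ and $K/\Lambda\to B(p)$. The log-likelihood ratio of $p$ against $r$ at time $K$, divided by $\Lambda$, tends to $B(p)\,\mathrm{kl}(p,r)$. So for large $\Lambda$, with probability at least $\frac12$, the interval misses $r$ and the likelihood ratio is at most $e^{\kappa\Lambda}$. Under Bernoulli$(r)$, the error probability is therefore at least $\frac12e^{-\kappa\Lambda}$. This eventually exceeds $\delta=2e^{-\Lambda}$. ∎

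*The corollary.* Let $V(t)=t(1-t)$, so that $B_{\rm Chen}(p)=2\varepsilon^{-2}\max_\pm V(p\pm\frac23\varepsilon)$. For $p>\varepsilon$, Jensen's inequality for the convex function $1/V$ gives Massart's bound [11]:
$$\mathrm{kl}(p,p-\varepsilon)=\int_{p-\varepsilon}^p\frac{p-t}{V(t)}\,dt\ \ge\ \frac{\varepsilon^2}{2V(p-\frac23\varepsilon)}\ \ge\ \frac1{B_{\rm Chen}(p)}.$$
For $p\le\varepsilon$, the left side is infinite. The case of $p+\varepsilon$ is symmetric, so $B_{\rm Chen}\ge1/J$. ∎

### A.2 Theorem 3

A feasible design satisfies
$$\mathbb E\bigl[e^{-qx}m(x,w,a-t)\bigr]\le\delta\qquad\text{whenever }q\ge0\text{ and }0\le t\le\rho q.\tag{2}$$
To see this, apply (1) at some $q'\in[0,q]$ with $\rho q'=t$. In particular, $g$ is non-decreasing in $\rho$.

Let $v=x$ and $\beta=\rho/z$ in the sequential setting. Let $v=w$ and $\beta=\rho$ in the fixed setting. Below, $\kappa_i$ and $C$ are positive constants depending only on $\delta$.

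*The normal design* has $v=v^*$ and $a=0$. For $\rho>0$ and $t=\sqrt x\rho q$, the left side of (1) equals $e^{-t/\beta}f(t)$. So this design is feasible exactly when $\beta\le\beta^*$, that is, when $\rho\le\rho^*$. It is also feasible for $\rho=0$.

*No design is cheaper.* Write $\Gamma(v,a)=1-m(x,w,a)$. The function $\Gamma(v,0)$ is $2\Phi(\sqrt v)-1$ or $2\Phi(v)-1$. It has negative second derivative for $v>0$, and at $v^*$ it has value $1-\delta$ and some slope $\lambda>0$. For $v>0$, $\Gamma(v,a)$ is even in $a$ and strictly decreasing in $|a|$. Consider
$$D(v,a)=\bigl[1-\delta+\lambda(v-v^*)-\Gamma(v,0)\bigr]+\bigl[\Gamma(v,0)-\Gamma(v,a)\bigr].$$
Both brackets are non-negative. The first is bounded away from $0$ when $v$ is away from $v^*$. The second is bounded away from $0$ when $v$ is near $v^*$ and $a$ is away from $0$. At $(v^*,0)$, the Hessian of $D$ is diagonal and positive definite. Hence
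$$D\ge\kappa_1R^2,\qquad\text{where }R=\min\{1,\|(v-v^*,a)\|\}.$$
Constraint (1) at $q=0$ says $\mathbb E\Gamma\ge1-\delta$. Therefore every feasible design has
$$\lambda(\mathbb Ev-v^*)\ge\mathbb ED\ge\kappa_1(\mathbb ER)^2.\tag{3}$$
Thus $g\ge v^*$, with equality for $\rho\le\rho^*$.

*Lower bound above the threshold.* Let $\rho^*<\rho\le\rho^*+1$, and let $t^*$ attain the minimum defining $\beta^*$. Choose the $q$ for which the normal design has $t=t^*$. For that design, the integrand of (1) is
$$\delta\exp\bigl(t^*(1/\beta^*-1/\beta)\bigr)\ge\delta+\kappa_2(\rho-\rho^*).$$
As a function of $(v,a)$, the integrand lies in $[0,1]$ and is Lipschitz near $(v^*,0)$, uniformly in these $\rho$. So it differs from its value at $(v^*,0)$ by at most $CR$. Feasibility thus forces $\mathbb ER\ge\kappa_2(\rho-\rho^*)/C$, and (3) gives the quadratic lower bound. Monotonicity gives $g>v^*$ for all larger $\rho$.

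*Upper bound above the threshold.* Put $d=(\beta-\beta^*)\ln(1/\delta)$, and let $r$ solve $\mathbb P(|Z+d|>r)=\delta$. Then $r\ge z$. Also $r=z+O(d^2)$, since $r$ is a smooth even function of $d$. Use the design $(r^2,1,d/r)$ in the sequential setting and $(1,r,d)$ in the fixed setting.

With $t=\sqrt x\rho q$, the left side of (1) is at most $e^{-t/\beta}\,\mathbb P(|Z+d-t|>r)$. There are three cases.

- If $t\le d$, the second factor is at most $\delta$.
- If $t\ge\beta\ln(1/\delta)$, the first factor is at most $\delta$.
- Otherwise, the second factor is at most $f(t-d)\le\delta e^{(t-d)/\beta^*}\le\delta e^{t/\beta}$, by the choice of $d$.

So the design is feasible, and its cost is $v^*+O(d^2)$. ∎

### A.3 Theorem 2, Lower Bound

Suppose a sound method has cost at most $G<\infty$ along a sequence $u\to0$. We construct a feasible design of cost at most $G$.

*The prior.* Fix $H>0$ and write $\theta=uh/\sigma^2$. Draw $h$ from $\mathcal N(0,H^2)$ conditioned on $|\theta|\le u^{3/4}$, and run the method under $\mathbb P_\theta$. Uniformly on this range,
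$$\ln\mathbb Ee^{\theta(X-\mu)}=\tfrac12\sigma^2\theta^2+O(u^{9/4}),\qquad\mathbb E_\theta X=\mu+uh+O(u^{3/2}).$$
By Definition 1 and Cauchy–Schwarz, also $\mathbb E_\theta X_u=\mu+uh+o(u)$.

*The posterior.* Let the transcript consist of the internal randomness and the $K$ complete runs, whose uncut rewards are $X_1,\dots,X_K$. Put
$$x_0=\frac{Ku^2}{\sigma^2},\qquad x=x_0+H^{-2},\qquad y=\frac u{\sigma^2}\sum_{i\le K}(X_i-\mu).$$
The stopping rule contributes no factor depending on $h$ to the likelihood. On the range of $h$, the posterior density is therefore proportional to
$$\exp\bigl(hy-\tfrac12xh^2+O(x_0u^{1/4})\bigr).$$

We have $\mathbb Ex_0\le\max\{G,1\}$. By Wald's second identity, $y$ is the sum of $x_0(h+O(u^{1/2}))$ and a term with bounded second moment. So $(x_0,y)$ is tight. Uniformly for $(x_0,y)$ in any bounded set, the posterior is within $o(1)$ of $\mathcal N(y/x,1/x)$ in total variation.

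Define $a$ and $w$ by writing the returned interval as
$$I=\mu+u\,[\,y/x+a-w,\ y/x+a+w\,].$$

*The hidden branch.* Fix $q\ge0$ and let $\pi=qu^2/\sigma^2$. Consider the distribution that yields $b$ with probability $\pi$ and otherwise yields $X_u$ under $\mathbb P_\theta$. Its mean is
$$\mu'=\mu+u(h+\rho q+o(1)),$$
uniformly in $h$. Under this distribution, the probability that the method never sees the new branch and misses $\mu'$ equals
$$\mathbb E_\theta\bigl[(1-\pi)^K\,\mathbf 1_{\mu'\notin I}\bigr].$$
By soundness, this is at most $\delta$.

Now average over $h$ and condition on the transcript. For bounded $(x_0,y)$, we have $(1-\pi)^K\ge e^{-qx}-o(1)$, and the posterior probability of $\mu'\notin I$ is $m(x,w,a-\rho q)+o(1)$. Tightness then yields
$$\mathbb E\bigl[e^{-qx}m(x,w,a-\rho q)\bigr]\le\delta+o(1).\tag{4}$$

*The limit.* The law of $(x,w,a)$ does not depend on $q$. Since $\mathbb Ex$ and $\mathbb Ew$ are bounded, these laws are tight on $[0,\infty)^2\times[-\infty,\infty]$. Set $m=1$ for $a=\pm\infty$. The integrand of (4) is then bounded and continuous on this space; at $x=0$, this follows from $m\ge1-w\sqrt x$.

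Take a subsequential weak limit as $u\to0$, and then another as $H\to\infty$. The limit satisfies (1) for every $q$. By Fatou's lemma, it has $w=1$ and $\mathbb Ex\le G$ in the sequential setting, and $x=1$ and $\mathbb Ew\le G$ in the fixed setting. Replacing infinite values of $a$ by $0$ cannot increase $m$. This gives a feasible design, so $G\ge g(\rho,\delta)$. ∎

### A.4 Theorem 2, Construction

**Lemma 1.** *We have $g(\rho,\delta)\le C_\delta(1+\rho)$, and $\limsup g(\rho',\delta')\le g(\rho,\delta)$ as $(\rho',\delta')\to(\rho,\delta)$.*

*Proof.* Take $a=0$, with $x=\max\{4z^2,2\rho\ln(1/\delta)\}$ in the sequential setting and $w=z+\rho\ln(1/\delta)$ in the fixed setting. For each $q$, one of the two factors in (1) is at most $\delta$. This proves the first claim.

Mixing designs shows that $g$ is convex, and hence continuous, in $\delta\in(0,1)$. Together with monotonicity in $\rho$, this bounds the limit superior by $g(\rho_1,\delta)$ for each $\rho_1>\rho$. If $\rho=0$, Theorem 3 finishes the proof.

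Otherwise, write $\rho_1=(1+\zeta)\rho$ with $0<\zeta<\delta$. We have $e^{-qx}\le e^{-(1+\zeta)qx}+\zeta$, so a design feasible for $(\rho,\delta-\zeta)$ is feasible for $(\rho_1,\delta)$. Thus $g(\rho_1,\delta)\le g(\rho,\delta-\zeta)$, and we let $\zeta\to0$. ∎

*The method.* Let $\eta=\varepsilon^{1/10}$ in the sequential setting and $\eta=k^{-1/20}$ in the fixed setting. If $\eta>\delta/16$, use Hoeffding's inequality. Otherwise, let $n_0=\lceil\eta^{-9}\rceil$ and proceed as follows.

1. Draw $2n_0$ pilot samples $Y_i$, and set $s^2=\eta+\frac1{2n_0}\sum_{i\le n_0}(Y_{2i}-Y_{2i-1})^2$.
2. Set $\hat u=\varepsilon$ (sequential) or $\hat u=s/\sqrt{k-2n_0}$ (fixed). Let $\hat\rho$ be $b\hat u/s^2$ rounded up to a multiple of $\eta$.
3. Draw $(x,w,a)$ from a design feasible for $(\hat\rho,\delta-6\eta)$ whose cost is within $\eta$ of optimal.
4. Draw $n=\max\{1,\lceil xs^2/\hat u^2\rceil\}$ fresh samples, with mean $\hat X$. In the fixed setting, $n=k-2n_0$. Draw independent noise $W\sim\mathcal N(0,\eta/n)$.
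5. If no sample so far exceeds $1/\eta$, return $\hat X+W+\hat u\,[a-w,a+w]$.
6. Otherwise raise an *alarm* and return Hoeffding's interval for error probability $\eta$. It uses fresh samples in the sequential setting and all $k$ samples in the fixed setting.

*Soundness.* Take any distribution on $[0,b]$. An alarm followed by an error has probability at most $\eta$. Let $\pi$ be the mass above $1/\eta$; we may assume $\pi<1$. Let $Q$ be the distribution conditioned on $[0,1/\eta]$, with mean $\mu_Q$ and variance $\sigma_Q^2$. The true mean is $\mu_Q+\Delta$ with $0\le\Delta\le\pi b$.

Given that no pilot sample exceeds $1/\eta$, the pilot is i.i.d. from $Q$. Then $s^2$ has mean $\sigma_Q^2+\eta$ and variance at most $\eta^{-4}/n_0\le\eta^5$. By Chebyshev's inequality, it deviates by more than $\eta^2$ with probability at most $\eta$. Fix a pilot without such a deviation. Since $s^2\ge\eta$,
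$$(\sigma_Q^2+\eta)/s^2\in[1-\eta,1+\eta].$$

Put $q=\pi s^2/\hat u^2$ and $t=\Delta/\hat u$, so that $0\le t\le\hat\rho q$. Given $(x,w,a)$, step 4 causes no alarm with probability $(1-\pi)^n\le e^{-qx}$. Conditioned on this, its samples are i.i.d. from $Q$, and the method errs exactly when
$$|T+a-t|>w,\qquad\text{where }T=(\hat X+W-\mu_Q)/\hat u.$$
We claim that this has probability at most $m(x,w,a-t)+4\eta$.

If $x\le\eta^2$, we are in the sequential setting, so $m\ge1-\eta$ and the claim is trivial. Otherwise, $xs^2/\hat u^2\ge\eta^{-17}$ in both settings, and hence $x\operatorname{Var}T\in[1-2\eta,1+\eta]$.

We may regard $\hat X+W-\mu_Q$ as the mean of $n$ independent centred $Q$-samples, each with $\mathcal N(0,\eta)$ noise added. Their standardised third absolute moment is at most
$$\frac{4(\sigma_Q^2/\eta+2\eta^{3/2})}{(\sigma_Q^2+\eta)^{3/2}}\le12\eta^{-3/2}.$$
By Berry–Esseen, the cdf of $T$ is within $12\eta^7\le\eta$ of the centred normal cdf with the same variance. That cdf is in turn within $\eta$ of the cdf of $\mathcal N(0,1/x)$. Applying this at both ends of the interval proves the claim.

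By (2), the total error probability is at most $\eta+\eta+(\delta-6\eta)+4\eta=\delta$.

*Cost.* Take an instance and any sequence of tilts $\theta\to0$. The variance of $X_u$ tends to $\sigma^2$, and its fourth moment is bounded. So $s^2\to\sigma^2$ and $\hat\rho\to\rho$ in probability, and $\mathbb E_\theta s^4$ is bounded. The pilot has size $o(u^{-2})$.

Write $\hat g=g(\hat\rho,\delta-6\eta)+\eta$. Apart from the alarm branch and a term $o(1)$, the normalised cost under $\mathbb P_\theta$ is at most
$$\mathbb E_\theta[\hat g\,s^2/\sigma^2]\quad\text{(sequential)},\qquad\mathbb E_\theta[\hat g\,\hat u/u]\quad\text{(fixed)}.$$
By the first part of Lemma 1, both integrands are $O(1+s^2)$ and so uniformly integrable. By the second part, the expectations have limit superior at most $g(\rho,\delta)$.

An alarm has probability at most $\mathbb E_\theta[2n_0+n]\cdot O(e^{-\theta_0/(2\eta)})$, which is smaller than every power of $u$. The alarm branch costs at most a power of $1/u$, so it contributes $o(1)$.

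Since the sequence of tilts was arbitrary, the same bound holds for the supremum in Definition 2. With App. A.3, the cost converges to $g(\rho,\delta)$. ∎

### A.5 Propositions 1 and 2

*Gaffke's bounds.* Let $X_1,\dots,X_k$ be the sampled rewards and $\hat X$ their mean. Write $D_i=E_i/\sum_jE_j$ with independent standard exponential variables $E_0,\dots,E_k$. Then
$$\frac{\sqrt k}\sigma\Bigl(D_0\tau+\sum_{i\ge1}D_iX_i-\hat X\Bigr)=\frac k{\sum_jE_j}\cdot\frac{E_0(\tau-\hat X)+\sum_{i\ge1}(E_i-1)(X_i-\hat X)}{\sigma\sqrt k}.$$
The empirical variance tends to $\sigma^2$ in probability, and $\max_iX_i=o_{\mathbb P}(\sqrt k)$. Suppose $\tau/(\sigma\sqrt k)\to\rho'$. By Lindeberg's theorem, the conditional law of this expression converges in probability to that of $Z+\rho'E$. The limit cdf is continuous and strictly increasing, so quantiles converge uniformly on compact subsets of $(0,1)$. Taking $\tau=b$ and $\tau=0$ proves Proposition 1. ∎

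*Soundness in Proposition 2.* Let $\pi$ be the mass above $\tau$; we may assume $\pi<1$. Let $\mu_Q$ be the mean conditioned on $[0,\tau]$. The true mean is $\mu_Q+qb/k$ for some $q\in[0,k\pi]$. An error requires that no sample exceeds $\tau$, which has probability at most $e^{-q}$. This settles the case $q>\ln(1/\delta)$.

Otherwise, an error also requires $L_{\delta/2}>\mu_Q$ or $U_{\delta(e^q-1/2)}<\mu_Q$. Given that no sample exceeds $\tau$, this has probability at most $\delta/2+\delta(e^q-\frac12)=\delta e^q$. The product of the two probabilities is at most $\delta$.

*Width in Proposition 2.* With probability tending to $1$, no sample exceeds $\tau$. The limit above applies with $\rho'=0$. Measured from $\hat X$ in units of $\sigma/\sqrt k$, the endpoints therefore converge to $-z$ and to
$$\max_{0\le q\le\ln(1/\delta)}\Bigl(\Phi^{-1}\bigl(1-\delta(e^q-\tfrac12)\bigr)+\rho q\Bigr).$$
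The term for $q=0$ equals $z$. Any other term is at most $z$ if $\Phi(\rho q-z)\le\delta(e^q-\frac12)$, which holds for $\rho\le\beta^\circ$. ∎
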